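# A short energy proof of convergence for the two-parameter generalized Hermitian and skew-Hermitian splitting iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-parameter generalized Hermitian and skew-Hermitian splitting (TGHSS) method solves a linear system with matrix $A=G+K+S$, where $G$ and $K$ are Hermitian positive semidefinite and $S$ is skew-Hermitian. Aghazadeh, Khojasteh Salkuyeh and Bastani established its convergence in three cases by means of a generalized Kellogg lemma. We prove their theorem by applying one elementary identity twice to the errors and summing. The argument uses no iteration matrix, operator norm, spectral radius or case distinction. It gives convergence whenever $G+K$ is positive definite and the parameters satisfy $\alpha+\beta>0$ and $-2\lambda_{\min}(K)\le\beta-\alpha\le2\lambda_{\min}(G)$, which includes all three cases. For positive parameters, this range cannot be enlarged in terms of $\lambda_{\min}(G)$ and $\lambda_{\min}(K)$ alone.

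**Keywords:** TGHSS; GHSS; Peaceman–Rachford iteration; convergence; energy identity.

**2010 AMS Subject Classification:** 65F10

## 1. Introduction

We are concerned with the iterative solution of

$$Ax=b, \tag{1}$$

where $x,b\in\mathbb C^n$ and the Hermitian part $H=(A+A^*)/2$ of $A\in\mathbb C^{n\times n}$ is positive definite. The Hermitian and skew-Hermitian splitting (HSS) method of Bai, Golub and Ng [2] applies the alternating scheme of Peaceman and Rachford [12] to $H$ and $S=(A-A^*)/2$. Benzi [3] wrote $H=G+K$ with $G$ and $K$ Hermitian positive semidefinite, and grouped $K$ with $S$. Using Kellogg's lemma (see [10]), he showed that this generalized HSS (GHSS) method converges for every positive parameter if $G$ or $K$ is positive definite.

Several authors have let the two half-steps carry different parameters. Li, Huang and Liu [8] did so for HSS, and Greif and He [6] studied the case in which the first parameter vanishes. Aghazadeh, Khojasteh Salkuyeh and Bastani [1] did so for GHSS and obtained the TGHSS method. Their main result, [1, Theorem 2.2], gives three sufficient conditions for convergence. Its proof extends Kellogg's lemma to two parameters, transforms the iteration matrix by a similarity, and bounds the norms of two factors case by case.

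More recently, Masoudi and Khojasteh Salkuyeh [11] analysed splittings into two positive semidefinite matrices, with the same shift in both half-steps, through the eigenvectors of the iteration matrix. It follows from [11, Remark 3.2] that GHSS converges as soon as $G+K$ is positive definite.

In this note we give a short, self-contained proof of [1, Theorem 2.2]. We first absorb the difference of the two parameters into $G$ and $K$. A telescoping identity then shows that the new $K$ annihilates the full-step errors in the limit, and that the new $G$ does the same to the half-step errors. Adding two consecutive equations of the method passes the second fact to the full-step errors, and the proof is over.

The tools are classical. The identity is the one underlying Kellogg's lemma, and energy arguments for the Peaceman–Rachford iteration go back at least to Kellogg [7] and to Lions and Mercier [9]. Unequal parameters already occur in the early theory of alternating direction methods [4]. Moving a multiple of the identity from one operator to the other is also a known device; Briceño-Arias and Roldán [5] use it for convex minimization, with the same kind of admissible range. After that shift, our Theorem 2.2 could also be deduced from [11]. Our contribution is therefore the proof, which uses none of these results.

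We write $\langle x,y\rangle=x^*y$ and $\|x\|=\langle x,x\rangle^{1/2}$. As in [1], $\lambda_n(B)$ is the smallest eigenvalue of a Hermitian matrix $B$. The spectrum and spectral radius of $B$ are $\sigma(B)$ and $\rho(B)$.

Section 2 recalls the method and contains the proof. Section 3 gives two examples, and Section 4 concludes.

## 2. The method and its convergence

### 2.1 *The HSS, GHSS and TGHSS methods*

Let $A=G+K+S$ as above. Given $x_0\in\mathbb C^n$ and real parameters $\alpha$ and $\beta$, the TGHSS method computes

$$\begin{cases}(\alpha I+G)x_{k+\frac12}=(\alpha I-S-K)x_k+b,\\[2pt] (\beta I+S+K)x_{k+1}=(\beta I-G)x_{k+\frac12}+b,\end{cases}\qquad k=0,1,\dots. \tag{2}$$

The choice $\alpha=\beta$ gives GHSS, and the further choice $K=0$ gives HSS.

### 2.2 *Convergence of the TGHSS method*

We need only the following form of the polarization identity.

**Lemma 2.1.** *For $B\in\mathbb C^{n\times n}$, $z\in\mathbb C^n$ and $\gamma\in\mathbb R$,*

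$$\|(\gamma I+B)z\|^2=\|(\gamma I-B)z\|^2+4\gamma\operatorname{Re}\langle z,Bz\rangle .$$

*Proof.* Expand $\|\gamma z\pm Bz\|^2=\gamma^2\|z\|^2\pm2\gamma\operatorname{Re}\langle z,Bz\rangle+\|Bz\|^2$. ∎

**Theorem 2.2.** *Let $A=G+K+S$, where $G$ and $K$ are Hermitian positive semidefinite, $H=G+K$ is positive definite and $S$ is skew-Hermitian. Suppose that $\alpha+\beta>0$ and*

$$-2\lambda_n(K)\le\beta-\alpha\le2\lambda_n(G). \tag{3}$$

*Then iteration (2) is well defined and converges to the unique solution of (1) for every $x_0$.*

*Proof.* Put

$$\gamma=\frac{\alpha+\beta}2,\qquad \delta=\frac{\beta-\alpha}2,\qquad \tilde G=G-\delta I,\qquad \tilde K=K+\delta I,\qquad M=S+\tilde K .$$

By (3), $\tilde G$ and $\tilde K$ are positive semidefinite. The matrices $A$, $\alpha I+G=\gamma I+\tilde G$ and $\beta I+S+K=\gamma I+M$ have positive definite Hermitian parts, so they are nonsingular. The errors $e_j=x_j-A^{-1}b$ satisfy

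$$(\gamma I-M)e_k=(\gamma I+\tilde G)e_{k+\frac12},\qquad (\gamma I+M)e_{k+1}=(\gamma I-\tilde G)e_{k+\frac12}. \tag{4}$$

Let $E_k=\|(\gamma I+M)e_k\|^2$. Lemma 2.1, applied first to $M$ and then to $\tilde G$, gives together with (4)

$$\begin{aligned}E_k&=\|(\gamma I+\tilde G)e_{k+\frac12}\|^2+4\gamma\langle e_k,\tilde Ke_k\rangle\\ &=E_{k+1}+4\gamma\|\tilde G^{1/2}e_{k+\frac12}\|^2+4\gamma\|\tilde K^{1/2}e_k\|^2 .\end{aligned} \tag{5}$$

Summed over $k$, the last two terms total at most $E_0$. Hence $\tilde Ge_{k+\frac12}\to0$ and $\tilde Ke_k\to0$.

Now add the first equation in (4) to the second one with $k-1$ in place of $k$. The matrix $M$ cancels, and multiplying by $\tilde G$ yields

$$2\gamma\,\tilde Ge_k=(\gamma I+\tilde G)\,\tilde Ge_{k+\frac12}+(\gamma I-\tilde G)\,\tilde Ge_{k-\frac12}\longrightarrow0 . \tag{6}$$

Thus $He_k=\tilde Ge_k+\tilde Ke_k\to0$. Since $H$ is nonsingular, $e_k\to0$. ∎

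The main theorem of [1] is a special case.

**Corollary 2.3** ([1, Theorem 2.2]). *Let $\alpha,\beta\ge0$ be not both zero. Let $A=G+K+S$, with $G$ and $K$ Hermitian positive semidefinite and $S$ skew-Hermitian. Iteration (2) converges to the unique solution of (1) in each of the following cases.*

(i) *$G$ is positive definite, and*

$$\alpha<\beta\le\alpha+2\lambda_n(G)\quad\text{or}\quad\alpha\le\beta<\alpha+2\lambda_n(G).$$

(ii) *$K$ is positive definite, and*

$$\beta\le\alpha<\beta+\tfrac12\lambda_n(K)\quad\text{or}\quad\beta<\alpha\le\beta+\tfrac12\lambda_n(K).$$

(iii) *$G$ and $K$ are positive definite, and*

$$\begin{aligned}&\alpha<\beta+\tfrac12\lambda_n(K)\le\alpha+2\lambda_n(G)+\tfrac12\lambda_n(K)\\ \text{or}\quad&\alpha\le\beta+\tfrac12\lambda_n(K)<\alpha+2\lambda_n(G)+\tfrac12\lambda_n(K).\end{aligned}$$

*Proof.* The hypotheses imply that $G+K$ is positive definite, $\alpha+\beta>0$ and $-\frac12\lambda_n(K)\le\beta-\alpha\le2\lambda_n(G)$. So Theorem 2.2 applies. ∎

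*Remark 1.* The shortest other route to Corollary 2.3 that we know is to make the same shift and then repeat the one-parameter argument of [3]. That route also rests on Lemma 2.1. In addition, it must convert the identity into strict and non-strict operator norm bounds, form the iteration matrix, pass to a similar matrix, decide which factor is a strict contraction, and invoke the spectral radius criterion. Above, one summation and equation (6) replace all of these steps. The route through [11] is longer, passing through Theorems 3.1–3.3, Corollary 3.3 and Remark 3.2 of that paper.

*Remark 2.* The bound used in [1] to choose the parameters is also retained. The error propagates by $e_{k+1}=T_{\alpha,\beta}e_k$, where

$$T_{\alpha,\beta}=(\beta I+S+K)^{-1}(\beta I-G)(\alpha I+G)^{-1}(\alpha I-S-K).$$

Under the hypotheses of Theorem 2.2, put $q=\max_{\lambda\in\sigma(G)}|\beta-\lambda|/(\alpha+\lambda)$. Diagonalizing $G$ and using (4) and the first line of (5), we get

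$$E_{k+1}=\|(\beta I-G)e_{k+\frac12}\|^2\le q^2\|(\alpha I+G)e_{k+\frac12}\|^2\le q^2E_k .$$

Since $z\mapsto\|(\gamma I+M)z\|$ is a norm, $\rho(T_{\alpha,\beta})\le q$.

## 3. Illustrative examples

The first example shows that (3) is the best condition of its kind for positive parameters. The second shows that the proof reaches a case that the product of norms used in [1] does not decide.

*Example 1.* Let $\alpha,\beta>0$ and $g,\kappa\ge0$ be given, with $\beta-\alpha\notin[-2\kappa,2g]$. For $t>0$ take

$$G=\operatorname{diag}(g,\,g+t),\qquad K=\operatorname{diag}(\kappa+1,\,\kappa),\qquad S=\operatorname{diag}(\mathrm it,\,0).$$

Then $G+K$ is positive definite, $\lambda_n(G)=g$ and $\lambda_n(K)=\kappa$. The matrix $T_{\alpha,\beta}$ is diagonal, with entries

$$\frac{\beta-g}{\alpha+g}\cdot\frac{\alpha-\kappa-1-\mathrm it}{\beta+\kappa+1+\mathrm it}\qquad\text{and}\qquad\frac{\beta-g-t}{\alpha+g+t}\cdot\frac{\alpha-\kappa}{\beta+\kappa}.$$

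As $t\to\infty$, they tend to $-(\beta-g)/(\alpha+g)$ and $-(\alpha-\kappa)/(\beta+\kappa)$. The first limit is less than $-1$ if $\beta-\alpha>2g$, and the second is less than $-1$ if $\beta-\alpha<-2\kappa$. Hence, for large $t$, we have $\rho(T_{\alpha,\beta})>1$, and (2) diverges for some $x_0$.

*Example 2.* Let $\alpha=\beta=1$ and

$$G=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad K=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad S=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$

Both $G$ and $K$ are singular. By Lemma 2.1, the factors $(I-G)(I+G)^{-1}$ and $(I-S-K)(I+S+K)^{-1}$ both have spectral norm exactly $1$, so the product of their norms gives only $\rho(T_{1,1})\le1$. Theorem 2.2 guarantees convergence, because $G+K=I$. Indeed,

$$T_{1,1}=\frac13\begin{bmatrix}-1&0\\1&0\end{bmatrix},\qquad\rho(T_{1,1})=\frac13 .$$

## 4. Conclusion

The convergence theorem for the TGHSS method follows from the energy identity (5) and one addition of consecutive half-steps. For Hermitian positive semidefinite $G$ and $K$ with positive definite sum, and $\alpha+\beta>0$, the three conditions of [1] are replaced by the single weaker condition (3). For positive parameters, no larger range depending only on $\lambda_n(G)$ and $\lambda_n(K)$ guarantees convergence.
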